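# Bona Fide Bias Reduction by Pointwise Functions of Kernel Density Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Subtracting an estimated bias from a kernel density estimator destroys positivity, while geometric extrapolation destroys unit mass. We ask whether some other pointwise formula in finitely many univariate kernel estimators can reduce the bias and keep both properties. The formula is assumed to be continuous, of at most linear growth, and independent of the sample size and bandwidth. For symmetric, continuous, exponentially decaying kernels the answer is no, because unit mass alone forces the formula to be linear. With odd derivatives the answer is yes. From the Gaussian kernel estimator and its first $k$ derivatives, the highest attainable order of bias is exactly $4\lfloor k/4\rfloor+2$. We also give a rational formula in four derivatives that is a density for every sample. With a suitable bandwidth, its mean squared error is $O(n^{-12/13})$ wherever the true density is positive and locally six times continuously differentiable.

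## Keywords

Kernel Density Estimation, Bias Reduction, Geometric Extrapolation, Bona Fide Density, Null Lagrangian

## 1. Introduction

The ordinary kernel estimator $f_n$ of a density $f$ is *bona fide*: it is nonnegative and integrates to one for every sample. Its mean squared error (MSE),

$$\mathrm{MSE}(f_n(x))=\mathrm{Bias}^2(f_n(x))+\mathrm{Var}(f_n(x)),$$

is in general at best of order $n^{-4/5}$, because its bias is of order $h^2$ in the bandwidth $h$.

The simplest remedies combine a few kernel estimators at the same point $x$. Article [1], by Xie and Wu, subtracted a multiple of $h^2f_n''(x)$ and then extrapolated geometrically between two bandwidths. It left the resulting negative values as a problem for further work. Article [2] introduced geometric extrapolation, which keeps positivity but gives up unit mass. Article [3] studied signed kernels of every even order built from Gaussian derivatives, and [4] organized many combinations of kernel estimators as generalized jackknifing. Article [5] obtained nonnegative estimators of higher order from local parametric fits, again without unit mass.

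Bona fide estimators of higher order have been obtained by other means. Articles [6] and [7] shifted and truncated a signed estimate, using a constant determined by the whole curve. Article [8] varied the bandwidth, [9] transformed the data, and [10] moved the data to reach arbitrarily high order. These three methods evaluate a pilot estimator at the observations. Recently [11] used additive correction as a cheaper substitute for moving the data, at the price of negative values.

Thus fast rates are known to be compatible with being a density. Our question, suggested by the mixture of derivatives and bandwidths in [1], is whether a pointwise formula can achieve them. We know of no earlier answer for general nonlinear formulas. Our impossibility proofs adapt the variational and Fourier symbol methods used for null Lagrangians [12]. Our construction borrows from flux-corrected transport [13] the idea of blending the flux of an accurate scheme with that of a positive one.

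In Section 2 we state the regularity conditions and show that symmetric kernels cannot succeed. In Section 3 we construct bona fide estimators from Gaussian derivatives and determine their highest possible order. Section 4 gives an estimator of order six in closed form, and Section 5 contains concluding remarks.

## 2. Pointwise Estimators with Symmetric Kernels

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R$. Let $\mathbf K=(K_0,\dots,K_k)$ be a vector of real functions. Their signs and integrals are arbitrary, so they can represent derivatives as well as different bandwidths. A *pointwise estimator* is

$$\hat f_n(x)=\Phi(\mathbf f_n(x)),\qquad \mathbf f_n(x)=\frac1{nh}\sum_{i=1}^n\mathbf K\Big(\frac{x-X_i}h\Big),\tag{2.1}$$

where $\Phi$ does not depend on $n$, $h$ or $x$. The domain of $\Phi$ is the convex cone $\mathcal C$ of finite nonnegative combinations of the vectors $\mathbf K(y)$. We denote its interior by $\mathcal C^\circ$ and use the following conditions:

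1) The $K_j$ are continuous, linearly independent and $O(e^{-c|y|})$ for some $c>0$.
2) $\Phi$ is continuous on $\mathcal C$ and $|\Phi(v)|\le C|v|$.
3) $h\to0$ and $nh\to\infty$ as $n\to\infty$.

The estimator has *unit mass* if $\int\hat f_n=1$ for all $n$, $h$ and samples. It is *bona fide* if it is also always nonnegative. By continuity, the latter implies $\Phi\ge0$ on $\mathcal C$.

Write $\mathbf J_h(f,x)=E\mathbf f_n(x)$. This vector lies in $\mathcal C$, since a convex set in finite dimensions contains the mean of any integrable random vector with values in it. Under 1) and 2), the bias converges, for fixed $h$ and $n\to\infty$, to

$$b_h(f,x)=\Phi(\mathbf J_h(f,x))-f(x).$$

Let $\mathcal F$ be the class of strictly positive densities with bounded derivatives of all orders. The estimator has *order* $r$ if $b_h(f,x)=O(h^r)$ as $h\to0$ for each $f\in\mathcal F$ and each $x$. No uniformity is required.

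We need two lemmas, neither of which assumes symmetry. Let $\mathcal T$ be the space of real trigonometric polynomials with rational frequencies, and let $\mathcal T_+$ consist of its strictly positive members. Let $M$ denote the mean of a periodic function over a period.

**Lemma 2.1.** Under 1), $\mathbf K*g(x)\in\mathcal C^\circ$ for every bounded, strictly positive $g$, and every point of $\mathcal C^\circ$ equals $\mathbf K*g(0)$ for some $g\in\mathcal T_+$. If also 2) holds and $\hat f_n$ has unit mass, then

$$M[\Phi(\mathbf K*g)]=M[g],\qquad g\in\mathcal T_+.\tag{2.2}$$

**Proof.** If $\mathbf K*g(x)\notin\mathcal C^\circ$, separation gives $\lambda\ne0$ with $\lambda\cdot\mathbf K\ge0$ and $(\lambda\cdot\mathbf K)*g(x)\le0$. Then $\lambda\cdot\mathbf K\equiv0$, contrary to 1).

The set $\{\mathbf K*g(0):g\in\mathcal T_+\}$ is a convex cone. Translated Fejér kernels of period $2\pi N$, increased by small constants, show that its closure contains $\sum_{l\in\mathbb Z}\mathbf K(y+2\pi Nl)$. Letting $N\to\infty$, we see that its closure contains every $\mathbf K(y)$, and hence $\mathcal C$. A convex set contains the interior of its closure, which proves the second assertion.

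Now let $g\ge0$ be bounded and integrable, with $\int g=1/h$. Take $X_i=hY_i$, where the $Y_i$ have density $hg$. Then $\mathbf f_n(hx)\to\mathbf K*g(x)$ boundedly and almost surely. Moreover,

$$\int E\Phi(\mathbf f_n(hx))\,dx=\frac1h,\qquad E|\Phi(\mathbf f_n(hx))|\le C\,|\mathbf K|*g(x).$$

Dominated convergence gives $\int\Phi(\mathbf K*g)=\int g$.

For $g\in\mathcal T_+$, apply this identity to $g_R=g1_{[-R,R]}$. On $|x|\le R-\sqrt R$, the difference $\mathbf K*g_R-\mathbf K*g$ tends uniformly to zero, and the range of $\mathbf K*g$ is a compact subset of $\mathcal C^\circ$. By 1) and 2), the other values of $x$ contribute $O(\sqrt R)$ to the integral. Dividing by $2R$ and letting $R\to\infty$ gives (2.2). □

Put $\widehat{\mathbf K}(\xi)=\int\mathbf K(y)e^{-i\xi y}dy$. Call an $N$-linear form $T$ on $\mathbb C^{k+1}$ *null* if there is a real $\eta$ such that

$$T\big(\widehat{\mathbf K}(\xi_1),\dots,\widehat{\mathbf K}(\xi_N)\big)=0\quad\text{whenever }\xi_1+\dots+\xi_N=\eta.\tag{2.3}$$

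**Lemma 2.2.** Assume 1), and let $\Phi$ be continuous on $\mathcal C^\circ$ and satisfy (2.2). If $N\ge2$ and the coefficient $T_{j_1\dots j_N}$ vanishes for every null form $T$, then $\partial_{j_1}\cdots\partial_{j_N}\Phi=0$ on $\mathcal C^\circ$ in the sense of distributions.

**Proof.** We first smooth $\Phi$ without losing (2.2). By 1) and Fourier uniqueness, there are positive rationals $\zeta_1,\dots,\zeta_l$ such that the real and imaginary parts of the $\widehat{\mathbf K}(\zeta_j)$ span $\mathbb R^{k+1}$. Let

$$Z(y)=\sum_{j=1}^l(A_j\cos\zeta_jy+B_j\sin\zeta_jy),$$

where the pairs $(A_j,B_j)$ are independent and have a smooth, rotationally invariant density supported in the unit disc. Then $Z$ is stationary, $|Z|\le l$ and $M[Z]=0$. By the spanning property, $\mathbf K*Z(x)$ has a smooth, compactly supported density $\rho$, which does not depend on $x$. The function

$$\Phi_\varepsilon(v)=\int\Phi(v+\varepsilon w)\rho(w)\,dw$$

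is smooth on the open set $\{v:v+\varepsilon\operatorname{supp}\rho\subset\mathcal C^\circ\}$. If $g\in\mathcal T$ and $\min g>l\varepsilon$, this set contains the range of $\mathbf K*g$. Applying (2.2) to $g+\varepsilon Z$ and taking expectations gives

$$M[\Phi_\varepsilon(\mathbf K*g)]=M[g].$$

Replace $g$ by $g+\sum_{j=1}^Nt_j\psi_j$ with $\psi_j\in\mathcal T$, and differentiate once in each $t_j$ at zero. Since $N\ge2$,

$$M\big[D^N\Phi_\varepsilon(\mathbf K*g)(\mathbf K*\psi_1,\dots,\mathbf K*\psi_N)\big]=0.$$

By multilinearity we may take $\psi_j(y)=e^{i\xi_jy}$ with $\xi_j$ rational. Hence, for each rational $\eta$, the form $M[e^{i\eta x}D^N\Phi_\varepsilon(\mathbf K*g(x))]$ satisfies (2.3) at rational tuples. By continuity it is null. All Fourier coefficients of the periodic function $(\partial_{j_1}\cdots\partial_{j_N}\Phi_\varepsilon)(\mathbf K*g(x))$ therefore vanish, and so does the function.

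Each point of $\mathcal C^\circ$ is interior to a simplex with vertices $\mathbf K*g_j(0)$, where $g_j\in\mathcal T_+$. The convex combinations of the $g_j$ have a common positive lower bound. Thus $\partial_{j_1}\cdots\partial_{j_N}\Phi_\varepsilon=0$ on the whole simplex for small $\varepsilon$. Since $\Phi_\varepsilon\to\Phi$ uniformly there, the lemma follows. □

**Theorem 2.1.** Under 1) and 2), suppose every $K_j$ is even and $\hat f_n$ has unit mass. Then $\Phi$ is linear.

Consequently, if $\hat f_n$ is bona fide, it is an ordinary kernel estimator with a nonnegative kernel, and it has no order greater than two.

**Proof.** Put $p=k+1$, and let $T$ be a null $(p+1)$-linear form. The function $\widehat{\mathbf K}$ is real, even and analytic, and its values span $\mathbb R^p$. By evenness and (2.3),

$$T\big(\widehat{\mathbf K}(\xi_1),\dots,\widehat{\mathbf K}(\xi_p),\widehat{\mathbf K}(\eta-s\cdot\xi)\big)=0\tag{2.4}$$

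for all $\xi\in\mathbb R^p$ and $s\in\{-1,1\}^p$. Choose linearly independent sign vectors $s^1,\dots,s^p$. As $\xi$ varies, the $p$ numbers $\eta-s^j\cdot\xi$ take arbitrary values. Hence the analytic function

$$\det\big[\widehat{\mathbf K}(\eta-s^1\cdot\xi),\dots,\widehat{\mathbf K}(\eta-s^p\cdot\xi)\big]$$

is not identically zero, and so is nonzero on a dense set. On that set (2.4) gives $T(\widehat{\mathbf K}(\xi_1),\dots,\widehat{\mathbf K}(\xi_p),\cdot)=0$. Continuity and the spanning property give $T=0$.

By Lemma 2.2, $\Phi$ is a polynomial on the convex open cone $\mathcal C^\circ$. The bound $|\Phi(tv)|\le Ct|v|$ for all $t>0$ removes every homogeneous part of degree other than one. By continuity, $\Phi(v)=\lambda\cdot v$ on $\mathcal C$.

Thus $\hat f_n$ is the kernel estimator with the even kernel $L=\lambda\cdot\mathbf K$, and $\int L=1$. If it is nonnegative, the case $n=1$ gives $L\ge0$. Then for $f\in\mathcal F$,

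$$b_h(f,x)=\tfrac12h^2f''(x)\int y^2L(y)\,dy+o(h^2),$$

and the integral is positive. □

**Remark 2.1.** Condition 2) holds for the estimator $f_h^{4/3}f_{2h}^{-1/3}$ of [2] when the kernel is symmetric and unimodal, since then $f_h\le2f_{2h}$. It also holds for positive parts, maxima and medians. It excludes formulas with poles, such as the quotient of signed estimators in [1]. For the Gaussian kernel, Theorem 2.1 shows that no formula satisfying 2) turns the ingredients $f_h,f_h'',f_{2h},f_{2h}''$ of [1] into a bona fide estimator of higher order. Adding finitely many bandwidths or even derivatives does not help.

## 3. Bona Fide Bias Reduced Estimators with the Gaussian Kernel

Let $\phi$ be the standard normal density, $f_n$ the kernel estimator based on $\phi$, and $K_j=\phi^{(j)}$ for $0\le j\le k$. Condition 1) holds. Let $e_0,\dots,e_k$ be the standard basis, so that $e_0=\mathbf K*1\in\mathcal C^\circ$. The components of $\mathbf f_n$ and their ratios satisfy

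$$v_j=h^jf_n^{(j)}(x),\qquad z_j=\frac{v_j}{v_0},\qquad h\frac{dz_j}{dx}=z_{j+1}-z_1z_j.\tag{3.1}$$

Let $H_j$ be the monic Hermite polynomials, defined by $\phi^{(j)}=(-1)^jH_j\phi$. Write $\langle P\rangle$ for the average of $P((X_i-x)/h)$ with weights proportional to $\phi((X_i-x)/h)$. Then $z_j=\langle H_j\rangle$.

For a smooth function $G(z_1,\dots,z_{k-1})$, which we call the *flux*, consider

$$\hat f_n=f_n+h\,(f_nG)'=v_0\Psi,\qquad \Psi=1+z_1G+\sum_{j=1}^{k-1}\frac{\partial G}{\partial z_j}(z_{j+1}-z_1z_j).\tag{3.2}$$

The linear flux $\sum_{j=2}^kc_jz_{j-1}$ gives the linear estimator

$$v_0+\sum_{j=2}^kc_jv_j.\tag{3.3}$$

The next theorem makes (3.3) bona fide under a condition on its last coefficient only.

**Theorem 3.1.** Let $k=2m\ge2$ and $0\le c_k<1/m!$. There exist $\delta>0$ and a bona fide pointwise estimator that equals (3.3) whenever $\max_{1\le j<k}|z_j|\le\delta$. Its function $\Phi$ satisfies 2), is homogeneous of degree one, and is smooth on $\{v_0>0\}$.

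**Proof.** Let $\chi$ be a smooth even function, nonincreasing on $[0,\infty)$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Put $\theta(t)=t\chi(t)$, so that $-A\le\theta'\le1$ for some $A>0$. Choose $\varepsilon>0$ with

$$a^*:=c_k+(A+2)\varepsilon<1/m!,$$

and put $a=c_k+\varepsilon$. The polynomial

$$P=1-a\,m!+aH_m^2$$

is even and strictly positive, and $\int P\phi=1$. Therefore $P=1+\sum_{j=2}^kd_jH_j$ with $d_k=a$. The flux $G_+=\sum_{j=2}^kd_jz_{j-1}$ gives $\Psi=\langle P\rangle>0$.

Write $t=z_{k-1}$ and $G_0=\sum_{j=2}^kc_jz_{j-1}$. Then $G_0-G_+=\ell-\varepsilon t$, where $\ell$ is linear in $z_1,\dots,z_{k-2}$. For $0<\delta<1/4$ define

$$G=G_++\kappa\Big[\ell\,\chi\big(t/\sqrt\delta\big)-\varepsilon\delta\,\theta(t/\delta)\Big],\qquad\kappa=\prod_{j=1}^{k-2}\chi(z_j/\delta).$$

On the cube $\max|z_j|\le\delta$, the functions $G$ and $G_0$ agree, as do their derivatives. Also $G-G_+$ is supported in the box

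$$Q=\{|z_1|,\dots,|z_{k-2}|\le2\delta,\ |t|\le2\sqrt\delta\}.$$

It follows from (3.2) that $|\Psi|\le C(1+\sum_{j=1}^k|z_j|)$. Thus $\Phi=v_0\Psi$, with $\Phi(0)=0$, satisfies 2). Since $G$ is linear plus bounded, $f_nG\to0$ as $x\to\pm\infty$, and the mass is one.

It remains to prove positivity on $Q$, where $z_k$ can still be arbitrarily large. On $Q$ we have $\ell=O(\delta)$, so $G$ and its first derivatives are bounded uniformly in $\delta$. Hence

$$\Psi=1+\frac{\partial G}{\partial t}\,z_k+O(\sqrt\delta),\qquad \frac{\partial G}{\partial t}=a-\varepsilon\kappa\,\theta'(t/\delta)+\frac{\kappa\ell}{\sqrt\delta}\,\chi'\big(t/\sqrt\delta\big),$$

where the error term does not involve $z_k$. If $|t|\le2\delta$, the last term of $\partial G/\partial t$ vanishes, and $c_k\le\partial G/\partial t\le a+A\varepsilon$. If $|t|>2\delta$, the middle term vanishes, and $\partial G/\partial t=a+O(\sqrt\delta)$. Thus $0\le\partial G/\partial t\le a^*$ for small $\delta$.

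Finally, $H_m^2-H_k-m!$ is a linear combination of $H_2,H_4,\dots,H_{k-2}$. On $Q$ this gives

$$0\le\langle H_m^2\rangle=z_k+m!+O(\delta).$$

Therefore $\Psi\ge1-a^*m!-O(\sqrt\delta)$, which is positive for small $\delta$. □

We apply this to the signed estimators of [3],

$$\tilde f_{n,m}=\sum_{j=0}^m\frac{(-1)^j}{2^jj!}h^{2j}f_n^{(2j)},\qquad\text{with kernel}\quad L_m=\sum_{j=0}^m\frac{(-1)^j}{2^jj!}\phi^{(2j)}.$$

The case $m=1$ is the bias reduced estimator of [1] with the Gaussian kernel.

**Theorem 3.2.** Let $m\ge1$ and $k=4\lceil m/2\rceil$. There is a bona fide pointwise estimator in $v_0,\dots,v_k$ that satisfies 2), has order $2m+2$, and has the following properties. Suppose 3) holds, $f(x)>0$, and $f$ has $2m+2$ continuous derivatives near $x$. Then for some $c>0$,

$$E\big(\hat f_n(x)-\tilde f_{n,m}(x)\big)^2=O(e^{-2cnh}),\tag{3.4}$$

$$\mathrm{Bias}(\hat f_n(x))=\frac{(-1)^mf^{(2m+2)}(x)}{2^{m+1}(m+1)!}h^{2m+2}+o(h^{2m+2})+O(e^{-cnh}),$$

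and

$$\mathrm{Var}(\hat f_n(x))=\frac{f(x)}{nh}\int L_m^2+o\big((nh)^{-1}\big).$$

Consequently, the MSE is $O(n^{-(4m+4)/(4m+5)})$ when $h\asymp n^{-1/(4m+5)}$.

**Proof.** Write $\tilde f_{n,m}$ in the form (3.3). If $m$ is even, then $k=2m$ and $c_k=1/(2^mm!)$. If $m$ is odd, then $k=2m+2$ and $c_k=0$. Theorem 3.1 applies in both cases.

We have $\mathbf J_h=\mathbf J_h(f,x)\to f(x)e_0$. Each component of $\mathbf f_n(x)$ is an average of $n$ independent terms of size $O(1/h)$ and variance $O(1/h)$. Hence

$$E|\mathbf f_n(x)-\mathbf J_h|^2=O\big((nh)^{-1}\big),\qquad E|\mathbf f_n(x)-\mathbf J_h|^4=O\big((nh)^{-2}\big).\tag{3.5}$$

By Bernstein's inequality, the event $B=\{\max_{1\le j<k}|z_j|>\delta\}$ has probability $O(e^{-4cnh})$ for some $c>0$. Since $|\hat f_n-\tilde f_{n,m}|\le C|\mathbf f_n|1_B$, the Cauchy–Schwarz inequality gives (3.4).

The Fourier transform of $L_m$ is

$$e^{-\xi^2/2}\sum_{j=0}^m\frac{(\xi^2/2)^j}{j!}=1-\frac{(\xi^2/2)^{m+1}}{(m+1)!}+O(\xi^{2m+4}).$$

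This determines the moments of $L_m$ up to degree $2m+2$. The usual Taylor expansion then gives the stated bias and variance for $\tilde f_{n,m}$, and (3.4) transfers them to $\hat f_n$. Also $\Phi(\mathbf J_h)=E\tilde f_{n,m}(x)$ for small $h$, so the order is $2m+2$. □

For odd $m$ we used two more derivatives than the signed estimator does. We now show that both are necessary.

**Theorem 3.3.** Let $k\ge0$ and $q=4\lfloor k/4\rfloor+2$. Among bona fide pointwise estimators in $v_0,\dots,v_k$ satisfying 2), the highest order is exactly $q$.

Moreover, there is a set $\mathcal F_0\subset\mathcal F$, with uniformly bounded derivatives of each order, such that the following holds. For any such estimator whose $\Phi$ is continuously differentiable on $\mathcal C^\circ$, and any bandwidths satisfying 3),

$$\liminf_{n\to\infty}\ n^{2q/(2q+1)}\sup_{f\in\mathcal F_0}\mathrm{MSE}(\hat f_n(0))>0.\tag{3.6}$$

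**Proof.** Order $q$ is attained by $f_n$ if $k\le3$, and otherwise by Theorem 3.2 with $m=2\lfloor k/4\rfloor$. For the converse we may add unused arguments to $\Phi$ and assume $k=q+1$.

*Step 1: $\Phi$ is nondecreasing in $v_q$ on $\mathcal C^\circ$.* Consider first an arbitrary $k$, and any continuous $\Phi\ge0$ on $\mathcal C^\circ$ satisfying (2.2). Since $\widehat K_j(\xi)=(i\xi)^je^{-\xi^2/2}$, a null bilinear form satisfies

$$\sum_{j,l=0}^kT_{jl}(i\xi)^j\big(i(\eta-\xi)\big)^l=0\quad\text{for all }\xi.$$

The coefficient of $\xi^{2k}$ is $T_{kk}$. By Lemma 2.2, $\Phi$ is affine in $v_k$.

Letting $y\to\pm\infty$ in $\mathbf K(y)/(|y|^k\phi(y))$ shows that $e_k\in\overline{\mathcal C}$, and that $-e_k\in\overline{\mathcal C}$ when $k$ is odd. Now $\mathcal C^\circ+\overline{\mathcal C}\subset\mathcal C^\circ$ and $\Phi\ge0$. Hence $\Phi$ is nondecreasing in $v_k$, and is independent of $v_k$ when $k$ is odd.

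For $k=q+1$, therefore, $\Phi$ is a function of $v_0,\dots,v_q$. By Lemma 2.1, its domain is the open cone belonging to $K_0,\dots,K_q$, and it still satisfies (2.2). Applying the same argument with $k=q$ proves the claim.

*Step 2: a perturbation that raises $v_q$ and lowers the density.* Let $\mathcal E$ be the Fréchet space of smooth functions supported in $[-1,1]$ with integral zero. Take smooth functions $\omega,\beta$ supported in $[-1,1]$, with $\omega=1$ and $\beta=0$ on $[-\frac12,\frac12]$, and with $\int\beta=1$. For $0\le j\le k$ and $h\le1$, put

$$R_{j,h}(y)=\frac{h^jH_j(y/h)}{j!},\qquad\pi_{j,h}=\omega R_{j,h}-\beta\int\omega R_{j,h}.$$

The $\pi_{j,h}$ form a bounded subset of $\mathcal E$. With $\phi_h=\phi(\cdot/h)/h$, we have $\phi_h*R_{j,h}(y)=y^j/j!$. The difference $\pi_{j,h}-R_{j,h}$ vanishes on $[-\frac12,\frac12]$ and has polynomial growth uniformly in $h$. Thus, for every $A>0$,

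$$(\phi_h*\pi_{j,h})^{(l)}(0)=1_{\{j=l\}}+O(h^A),\qquad0\le j,l\le k.$$

Inverting this matrix for small $h$, we obtain a bounded family $\psi_h=\pi_{q,h}+\sum_jO(h^A)\pi_{j,h}$ in $\mathcal E$ with $(\phi_h*\psi_h)^{(l)}(0)=1_{\{l=q\}}$ exactly. Because $q/2$ is odd,

$$\psi_h(0)=-\gamma h^q+o(h^q),\qquad\gamma=-\frac{H_q(0)}{q!}=\frac1{2^{q/2}(q/2)!}>0.$$

Suppose $t>0$ and both $f$ and $f+t\psi_h$ belong to $\mathcal F$. Their vectors $\mathbf J_h$ at zero lie in $\mathcal C^\circ$ and differ by $th^qe_q$. For small $h$, Step 1 gives

$$b_h(f+t\psi_h,0)-b_h(f,0)\ge-t\psi_h(0)\ge\tfrac12t\gamma h^q.\tag{3.7}$$

*Step 3: the bound on the order.* Fix $f_0\in\mathcal F$ equal to $1/4$ on $[-1,1]$, and let $U=\{\psi\in\mathcal E:\sup|\psi|<1/4\}$. If the estimator has order $r>q$, then $U$ is the union of the relatively closed sets

$$U_j=\{\psi\in U:|b_h(f_0+\psi,0)|\le jh^r\text{ for all }h\le1/j\},\qquad j=1,2,\dots$$

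By Baire's theorem, some $U_j$ has an interior point $\psi$. As the $\psi_h$ are bounded in $\mathcal E$, there is a fixed $t>0$ with $\psi+t\psi_h\in U_j$ for all small $h$. Then (3.7) gives $t\gamma h^q/2\le2jh^r$, which is impossible as $h\to0$.

*Step 4: the bound on the MSE.* Fix $t>0$ with $t\psi_h\in U$ for all small $h$. Let $\mathcal F_0$ consist of $f_0$ and these densities $f_0+t\psi_h$. Under either $f=f_0$ or $f=f_0+t\psi_h$, we have $\mathbf J_h\to e_0/4$, and Lindeberg's theorem gives

$$\sqrt{nh}\,\big(\mathbf f_n(0)-\mathbf J_h\big)\Rightarrow N\Big(0,\tfrac14\int\mathbf K\mathbf K^{\mathsf T}\Big).$$

The covariance is nonsingular by 1). Taking $g$ constant in (2.2) gives $\Phi(se_0)=s$ for $s>0$, so $\nabla\Phi(e_0/4)\ne0$. By the delta method,

$$\hat f_n(0)-f(0)=b_h(f,0)+(nh)^{-1/2}Z_n,$$

where $Z_n$ has a nondegenerate centered normal limit. Both $P(Z_n\ge1)$ and $P(Z_n\le-1)$ have positive limits. Hence the MSE is at least $c\,(b_h(f,0)^2+(nh)^{-1})$ for large $n$. By (3.7), one of the two densities has $|b_h|\ge t\gamma h^q/4$. Since $h^{2q}+(nh)^{-1}\ge n^{-2q/(2q+1)}$, (3.6) follows. □

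**Remark 3.1.** The loss comes from imposing the two constraints together. With $m=\lfloor k/2\rfloor$, the estimator $\tilde f_{n,m}$ has unit mass, its positive part is nonnegative, and both have order $2m+2$. Table 1 compares these orders with Theorem 3.3.

**Table 1.** Order of bias from the Gaussian estimator and its first $k$ derivatives.

| $k$ | 0, 1 | 2, 3 | 4, 5 | 6, 7 | 8, 9 |
|---|---|---|---|---|---|
| Attained with either constraint alone | 2 | 4 | 6 | 8 | 10 |
| Highest with both constraints | 2 | 2 | 6 | 6 | 10 |

**Remark 3.2.** The condition in Theorem 3.1 is sharp, except possibly at its upper endpoint. Suppose a bona fide $\Phi$ satisfying 2) equals (3.3) near $e_0$, with $k=2m$. The $m$-point Gauss–Hermite rule integrates $H_0,\dots,H_{k-1}$ exactly and gives $H_m^2$ the value zero. Thus $e_0-m!\,e_k\in\mathcal C$, and $e_0+te_k\in\mathcal C^\circ$ for all $t>-m!$. By Step 1, $\Phi=1+c_kt$ on this half-line. Nonnegativity forces $0\le c_k\le1/m!$.

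**Remark 3.3.** Theorem 3.3 does not hold for every kernel. For the logistic kernel, all the ratios $z_j$ are bounded. Let $\mu_2$ be its variance, and take

$$G=-\tfrac12\mu_2z_1\,\chi(z_1/\delta)\,\chi\big(z_2/\sqrt\delta\big).$$

Then (3.2) gives $\Psi=1+O(\sqrt\delta)$ uniformly. For small $\delta$, the estimator is bona fide and equals $f_n-\frac12\mu_2h^2f_n''$ when $|z_1|,|z_2|\le\delta$. Here three derivatives suffice for order four.

## 4. A Closed Form Estimator of Order Six

For the Gaussian kernel and $k=4$, the cutoff functions can be replaced by one rational expression. Define

$$f_n^*=f_n+\frac{h^2}2f_n''+\frac{h^4}8f_n^{(4)}-h^2\Big(\frac{f_n'}{1+W}\Big)',\tag{4.1}$$

where

$$W=\Big(\frac{3hf_n'}{f_n}\Big)^4+\Big(\frac{2h^2f_n''}{f_n}\Big)^2+\Big(\frac{h^3f_n'''}{f_n}\Big)^2.$$

Evaluating $f_n^*(x)$ requires five kernel sums at $x$ and no normalizing constant.

**Theorem 4.1.** For every sample and every $h>0$,

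$$f_n^*\ge\frac{f_n}{18}>0\qquad\text{and}\qquad\int f_n^*=1.$$

Suppose 3) holds, $f(x)>0$, and $f$ has six continuous derivatives near $x$. Then

$$\mathrm{Bias}(f_n^*(x))=h^6\left[\frac{f^{(6)}}{48}+\Big(\frac{81(f')^5}{f^4}+\frac{4f'(f'')^2}{f^2}\Big)'\right](x)+o(h^6)+O\big((nh)^{-1}\big)$$

and

$$\mathrm{Var}(f_n^*(x))=\frac{f(x)}{nh}\int L_2^2+o\big((nh)^{-1}\big).$$

Consequently, the MSE is $O(n^{-12/13})$ when $h\asymp n^{-1/13}$.

**Proof.** Put $a=81z_1^4$, $b=4z_2^2$ and $c=z_3^2$, so that $W=a+b+c$. Since $H_2^2=H_4+4H_2+2$,

$$S:=z_4+4z_2+2=\langle H_2^2\rangle\ge0.$$

By (3.1),

$$z_1hW'=4az_2+2z_1z_3(S-2)-z_1^2(4a+2b+2c).$$

Substitution in (4.1) gives

$$\frac{f_n^*}{f_n}=\frac34+z_2\left[\frac{4a}{(1+W)^2}-\frac1{1+W}\right]+\left[\frac S8+\frac{2z_1z_3(S-2)}{(1+W)^2}\right]-\frac{z_1^2(4a+2b+2c)}{(1+W)^2}.\tag{4.2}$$

Both fractions in the first bracket lie in $[0,1/(1+b)]$. The second term of (4.2) is therefore at most $|z_2|/(1+4z_2^2)\le1/4$ in absolute value.

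The arithmetic–geometric mean inequality with weights $5/8$, $1/8$, $1/4$ gives

$$(1+W)^2\ge(1+a+c)^2\ge(8/5)^{5/4}(8a)^{1/4}(4c)^{1/2}\ge6a^{1/4}c^{1/2}=18|z_1z_3|.$$

Here we used $128(8/5)^5>6^4$. Thus the second bracket is at least $S/8-(S+2)/9\ge-2/9$.

Since $z_1^2\le\sqrt W/9$, the last fraction in (4.2) is at most $\frac49W^{3/2}/(1+W)^2\le2/9$. Altogether,

$$\frac{f_n^*}{f_n}\ge\frac34-\frac14-\frac29-\frac29=\frac1{18}.$$

The same bounds give $f_n^*\le Cf_n(1+S)$, so 2) holds and $f_n^*$ is integrable. By (4.1), $f_n^*-f_n$ is the derivative of a function vanishing at $\pm\infty$. Hence $\int f_n^*=1$.

For the expansions, write

$$f_n^*-\tilde f_{n,2}=h^2\Big(\frac{f_n'W}{1+W}\Big)'=v_0\left[\frac{z_2W}{1+W}+\frac{z_1hW'}{(1+W)^2}\right]=:\Delta(\mathbf f_n).$$

The function $\Delta$ is smooth on $\{v_0>0\}$. Both numerators are polynomials in $z$ with no terms of degree below three, so $\nabla\Delta(\mathbf J_h)\to0$. The $j$th component of $\mathbf J_h$ is $h^j(f^{(j)}(x)+o(1))$. Collecting the terms of order $h^6$ gives

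$$\Delta(\mathbf J_h)=h^6\Big(\frac{81(f')^5}{f^4}+\frac{4f'(f'')^2}{f^2}\Big)'(x)+o(h^6).$$

For small $h$ and all $v\in\mathcal C$,

$$|\Delta(v)-\Delta(\mathbf J_h)-\nabla\Delta(\mathbf J_h)\cdot(v-\mathbf J_h)|\le C|v-\mathbf J_h|^2.$$

This follows from Taylor's theorem near $f(x)e_0$ and from linear growth elsewhere. By (3.5),

$$E\Delta(\mathbf f_n)=\Delta(\mathbf J_h)+O\big((nh)^{-1}\big),\qquad\mathrm{Var}\,\Delta(\mathbf f_n)=o\big((nh)^{-1}\big).$$

Combining these with the bias and variance of $\tilde f_{n,2}$, found in the proof of Theorem 3.2, completes the proof. □

## 5. Concluding Remarks

Under conditions 1) and 2), the choice between positivity and unit mass in [1] and [2] is forced by the symmetry of the kernels. Odd derivatives remove the obstruction. For the Gaussian kernel, four derivatives are necessary and sufficient to pass order two, and each further four raise the highest order by four. In particular, Theorem 3.2 gives a bona fide version of the Gaussian bias reduced estimator of [1] with the same leading bias and variance. The estimator (4.1) attains the rate $n^{-12/13}$, the fastest stated in [1], while always being a density.

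Our upper bounds on the MSE are asymptotic and concern points where $f>0$. The constants in $W$ were chosen to make the proof of positivity short, and they can make the leading bias large. We have not carried out simulations and claim no gain in small samples. The best constants, and the highest attainable order in several dimensions, are not determined here.

## References

[1] Xie, X. and Wu, J. (2014) Some Improvement on Convergence Rates of Kernel Density Estimator. *Applied Mathematics*, **5**, 1684-1696.

[2] Terrell, G.R. and Scott, D.W. (1980) On Improving Convergence Rates for Nonnegative Kernel Density Estimators. *The Annals of Statistics*, **8**, 1160-1163.

[3] Wand, M.P. and Schucany, W.R. (1990) Gaussian-Based Kernels. *The Canadian Journal of Statistics*, **18**, 197-204.

[4] Jones, M.C. and Foster, P.J. (1993) Generalized Jackknifing and Higher Order Kernels. *Journal of Nonparametric Statistics*, **3**, 81-94.

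[5] Hjort, N.L. and Jones, M.C. (1996) Locally Parametric Nonparametric Density Estimation. *The Annals of Statistics*, **24**, 1619-1647.

[6] Gajek, L. (1986) On Improving Density Estimators Which Are Not Bona Fide Functions. *The Annals of Statistics*, **14**, 1612-1618.

[7] Glad, I.K., Hjort, N.L. and Ushakov, N.G. (2003) Correction of Density Estimators That Are Not Densities. *Scandinavian Journal of Statistics*, **30**, 415-427.

[8] Abramson, I.S. (1982) On Bandwidth Variation in Kernel Estimates—A Square Root Law. *The Annals of Statistics*, **10**, 1217-1223.

[9] Ruppert, D. and Cline, D.B.H. (1994) Bias Reduction in Kernel Density Estimation by Smoothed Empirical Transformations. *The Annals of Statistics*, **22**, 185-210.

[10] Hall, P. and Minnotte, M.C. (2002) High Order Data Sharpening for Density Estimation. *Journal of the Royal Statistical Society: Series B*, **64**, 141-157.

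[11] Epstein, E.L., Dwaraknath, R.V. and Winnicki, J. (2026) Flash-SD-KDE: Accelerating SD-KDE with Tensor Cores. arXiv:2602.10378.

[12] Ball, J.M., Currie, J.C. and Olver, P.J. (1981) Null Lagrangians, Weak Continuity, and Variational Problems of Arbitrary Order. *Journal of Functional Analysis*, **41**, 135-174.

[13] Boris, J.P. and Book, D.L. (1973) Flux-Corrected Transport. I. SHASTA, a Fluid Transport Algorithm That Works. *Journal of Computational Physics*, **11**, 38-69.
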